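# Stabilizability and Norm-Optimal Control Design by Periodic Feedback, without Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a strictly proper, finite-dimensional, linear time-invariant (LTI) plant must be controlled under a sparsity constraint or, more generally, with a controller whose impulse response lies in a fixed subspace of real matrices. For quadratically invariant (QI) sparsity patterns, Sabău and Martins showed that stabilizability is equivalent to the solvability of an exact model-matching problem, whose solutions parametrize the admissible stabilizing controllers. We remove the QI hypothesis, at the price of letting the controller be periodic. For every such constraint, an admissible linear stabilizing controller exists if and only if the model-matching problem for a closure of the constraint is solvable. A finite-dimensional periodic one then exists, in continuous and in discrete time.

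In continuous time, admissible periodic controllers also reproduce the closed-loop map of every solution to any accuracy, and no other LTI closed-loop map can be reproduced. The error is measured in the $L_2$-induced norm, with disturbances filtered by $(s+1)^{-(d+1)}$, where $d$ is an explicit integer no larger than the plant order. Hence, for disturbance weights of relative degree above $d$, the optimal $H_\infty$ cost over admissible linear controllers is the value of a convex program. For diagonal patterns that are not QI, the exponent $d+1$ cannot be lowered.

## I. Introduction

This paper concerns output feedback for an LTI plant when the controller is confined to a prescribed linear structure. The main case is a sparsity pattern, which lists the measurements available to each actuator. We also allow linear relations among the entries of the controller, such as the requirement that several stations run the same law.

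### A. Previous Results

Rotkowitz and Lall [1] showed that quadratic invariance makes norm-optimal design convex, once a stable admissible stabilizing controller is known. Sabău and Martins [2, Theorem IV.2] removed the need for that controller. They proved that, for a QI sparsity constraint $\mathcal S$, the Youla controller $K_Q$ lies in $\mathcal S$ exactly when an affine expression $MX_Q$ does. Their journal paper [3] treats QI subspaces. The later parametrizations [4], [5] also use quadratic invariance to encode a controller constraint exactly, and [6] shows that it is necessary for convexity of the set of Youla parameters.

Without quadratic invariance, LTI stabilizability under a sparsity pattern is decided by fixed modes [7], [8], which say nothing about performance. For general subspaces the question includes simultaneous stabilization, which has no rational test [9]. Rotkowitz and Martins [10] computed the smallest QI pattern containing a given one, and proposed it as a source of lower bounds on the optimal cost.

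Time variation is known to help. It can remove fixed modes [11], and stabilizability by block-diagonal time-varying controllers is characterized in [12], [13]. Periodic controllers can stabilize finitely many plants at once [14], and can do so with near-optimal performance [15].

The work closest to ours is that of Miller and Davison [16] and of Ranganathan and Miller [17]. They treat block-diagonal periodic controllers for *strongly connected* plants. They recover, respectively, the centralized LQR cost and, under a relative degree condition, the centralized $H_\infty$ performance. The idea of passing messages through the plant comes from this literature.

### B. Contributions of this Paper

We address the following problem.

**Problem I.1.** Given a plant and an arbitrary subspace constraint, decide whether an admissible linear controller stabilizes the plant. If one does, describe by convex conditions the LTI closed-loop maps that admissible controllers can attain or approach.

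We attach to the constraint $\mathcal S$ a closure $\mathcal S^*$ and an integer $d$. For a sparsity pattern, $\mathcal S^*$ is the pattern of [10], and $d=0$ exactly in the QI case. We prove the following.

1. The condition $MX_Q\in\mathcal S^*$ is solvable if and only if some linear controller in $\mathcal S$ is stabilizing (Theorems IV.3 and V.1).
2. In continuous time, its solutions are exactly the LTI controllers that can be reproduced within $\mathcal S$ on disturbances with $d+1$ square-integrable derivatives (Corollary IV.6).
3. For such disturbances, the lower bound proposed in [10] is the exact optimal $H_\infty$ cost over admissible time-varying controllers (Corollary IV.10).
4. For diagonal patterns that are not QI, $d$ derivatives are not enough (Corollary IV.7).

For QI sparsity patterns we recover [2, Theorem IV.2], with its necessity part extended to time-varying controllers. Unlike [16], [17], we need neither a block-diagonal pattern nor strong connectivity, and we also identify what cannot be reproduced.

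The results have the following limits. Our controllers are periodic, and Example IV.8 shows that LTI ones do not suffice. When the target controller is not itself admissible, the unweighted closed-loop gain must diverge as the accuracy improves (Corollary IV.7). Nonlinear controllers are not considered.

Regarding overlap with earlier work, for block-diagonal patterns item 1 restates the criteria of [12], [13] as a model-matching problem. We do not claim that our smoothness condition is weaker than that of [17] in the case treated there. For a QI subspace that is not a sparsity pattern, $\mathcal S^*$ may exceed $\mathcal S$, so the LTI statement of [3] is not subsumed.

### C. Paper Organization

Section II fixes notation, and Section III defines the constraints and their closure. Section IV contains the main theorem and its consequences. Section V treats discrete time, and Section VI concludes. Two preparatory results are proved in the appendices.

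## II. Preliminaries

We use the following notation.

| Symbol | Meaning |
|---|---|
| TFM | real-rational transfer function matrix in $\lambda$, where $\lambda=s$ or $\lambda=z$ |
| $\mathbb A$ | ring of proper stable real-rational functions |
| $G$ | the plant, a strictly proper $m\times p$ TFM |
| $(A,B,C)$, $n$ | a minimal realization of $G$, and its order |
| $\Vert\cdot\Vert$ | induced $L_2$ (or $\ell_2$) norm on the half-line |
| $W_r$ | the scalar filter $(s+1)^{-r}$ |

An *operator* is a causal linear map on locally square-integrable signals that is bounded on every finite horizon. A proper TFM acts as an operator from zero initial state. A controller is an operator $K$, connected through

$$y=Gu+\nu_2,\qquad u=-Ky+\nu_1 .$$

If $G'$ is a strictly proper TFM, the Neumann series for $(I+G'K)^{-1}$ converges in norm on every finite horizon. In discrete time the series terminates. In continuous time, weight the signals by $e^{-\sigma t}$. By causality this does not increase the norm of $K$, while the norm of $G'$ tends to zero as $\sigma\to\infty$.

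The loop is therefore well posed. With $h_G(K)=K(I+GK)^{-1}$, the map from $\nu=(\nu_1,\nu_2)$ to $(y,u)$ is

$$H(G,K)=\begin{bmatrix}G&I\\ I&0\end{bmatrix}-\begin{bmatrix}G\\ I\end{bmatrix}h_G(K)\begin{bmatrix}G&I\end{bmatrix}.\tag{1}$$

We call $K$ *stabilizing* if $\|H(G,K)\|<\infty$. A *cost* is a function

$$J(K)=\|J_0+J_1H(G,K)J_2\|,$$

where $J_0,J_1,J_2$ are stable TFMs.

### A. Doubly Coprime Factorizations

Fix stable TFMs with $G=NM^{-1}=\tilde M^{-1}\tilde N$ and

$$\begin{bmatrix}Y&X\\-\tilde N&\tilde M\end{bmatrix}\begin{bmatrix}M&-\tilde X\\ N&\tilde Y\end{bmatrix}=I .\tag{2}$$

Because $G$ is strictly proper, $M$ and $\tilde M$ have proper inverses. For $Q\in\mathbb A^{p\times m}$, put $X_Q=X+Q\tilde M$, $\tilde X_Q=\tilde X+MQ$ and $\tilde Y_Q=\tilde Y-NQ$.

**Theorem II.1** (Youla; see [21, Ch. 5] and [2, Proposition IV.1]). *The stabilizing TFMs are exactly the controllers $K_Q=\tilde X_Q\tilde Y_Q^{-1}$ with $Q\in\mathbb A^{p\times m}$. They satisfy $h_G(K_Q)=MX_Q=\tilde X_Q\tilde M$ and $(I+GK_Q)^{-1}=\tilde Y_Q\tilde M$.*

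Let $H_0$ be the closed-loop map for $Q=0$. Then (1) gives

$$H(G,K_Q)=H_0-\begin{bmatrix}N\\ M\end{bmatrix}Q\begin{bmatrix}\tilde N&\tilde M\end{bmatrix}.\tag{3}$$

## III. Feedback Control subject to Subspace Constraints

### A. Specification of the Constraints

**Definition III.1.** For a subspace $U$ of real matrices, $\mathbb S(U)$ is the set of finite sums $\sum_a U_ak_a$, where $U_a\in U$ and each $k_a$ is a scalar operator acting componentwise. A *constraint* is a set $\mathcal S=\mathbb S(V)$, where $V\subseteq\mathbb R^{p\times m}$ is any subspace.

Equivalently, $K\in\mathbb S(U)$ if and only if $\sum_{ij}\phi_{ij}K_{ij}=0$ for every real matrix $\phi$ orthogonal to $U$. Thus $\mathbb S(U)$ is closed under limits on finite horizons. A proper TFM belongs to $\mathbb S(U)$ exactly when its expansion coefficients at infinity lie in $U$.

A product of matrix spaces will always mean the span of the products. Scalar operators commute with constant matrices, so $\mathbb S(U)\mathbb S(U')\subseteq\mathbb S(UU')$.

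A *sparsity constraint* is the case where $V$ consists of the matrices supported on a binary matrix $K^{\rm bin}$. Writing $G^{\rm bin}$ for the pattern of $G$, it is QI when $K^{\rm bin}G^{\rm bin}K^{\rm bin}\le K^{\rm bin}$ in Boolean arithmetic [1].

### B. The Invariant Closure

Put $\Gamma_k=C(A+I)^{k-1}B$, so that $G=\sum_{k\ge1}\Gamma_k(\lambda+1)^{-k}$ near infinity. Let

$$\mathcal R=\{R\in\mathbb R^{m\times m}:VR\subseteq V\}.$$

This unital algebra describes the processing of measurements that the constraint already permits.

**Definition III.2.** For $k\ge0$, let $\mathcal Y_k$ be the algebra generated by $\mathcal R$ and $\Gamma_1V,\dots,\Gamma_kV$, and put $V_k=V\mathcal Y_k$. Set

$$\mathcal Y=\mathcal Y_n,\qquad V^*=V\mathcal Y,\qquad \mathcal S^*=\mathbb S(V^*),\qquad d=\min\{k:\mathcal Y_k=\mathcal Y\}.$$

We call $\mathcal S^*$ the *closure* of $\mathcal S$.

By the Cayley–Hamilton theorem, $\mathcal Y$ contains $\Gamma_jV$ for every $j$. Clearly $V_0=V$ and $d\le n$.

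**Proposition III.3.**

*(a) We have $V_k\Gamma_jV_k\subseteq V_k$ for $j\le k$. The space $V^*$ is the smallest subspace containing $V$ with $V^*\Gamma_jV^*\subseteq V^*$ for all $j$. Moreover, $d=0$ if and only if $V^*=V$.*

*(b) For a sparsity constraint, $V^*$ is the pattern $\sum_{t\ge0}K^{\rm bin}(G^{\rm bin}K^{\rm bin})^t$. In this case $d=0$ exactly when the constraint is QI, and $d$ is at most the largest relative degree of a nonzero entry of $G$.*

*Proof.* (a) The inclusions follow from $\Gamma_jV\subseteq\mathcal Y_k$. Each factor from $\mathcal R$ can be absorbed into the element of $V$ on its left. Hence $V^*$ is spanned by the words $E_0\Gamma_{j_1}E_1\cdots\Gamma_{j_t}E_t$ with $E_i\in V$, which proves minimality. Finally, $d=0$ means $\Gamma_jV\subseteq\mathcal R$ for all $j$, that is, $V\Gamma_jV\subseteq V$.

(b) Taking the $E_i$ to be matrix units gives the formula for $V^*$, and with it the QI statement. The algebra $\mathcal R$ contains all diagonal matrices. If $K^{\rm bin}_{ab}=1$ and $G_{ia}\neq0$ has relative degree $k$, then $(\Gamma_k)_{ia}\ne0$, so the matrix unit at $(i,b)$ lies in $\mathcal Y_k$. These units span a space containing every $\Gamma_jV$. ∎

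The next statement is the invariance property of [1], in the form needed for time-varying controllers.

**Proposition III.4.** *Let $G'$ be a strictly proper TFM whose expansion coefficients $\Gamma$ satisfy $U\Gamma U\subseteq U$. Then $K\in\mathbb S(U)$ if and only if $h_{G'}(K)\in\mathbb S(U)$.*

*Proof.* If $K\in\mathbb S(U)$, every term of $h_{G'}(K)=\sum_{j\ge0}K(-G'K)^j$ lies in $\mathbb S(U)$. The inverse of $h_{G'}$ is $h_{-G'}$, to which the same argument applies. ∎

## IV. Main Result

Time is continuous in this section, except that Proposition IV.1 holds in both time domains. The central condition is

$$MX_Q\in\mathcal S^*,\qquad Q\in\mathbb A^{p\times m}.\tag{4}$$

By Proposition III.4, it is equivalent to $K_Q\in\mathcal S^*$.

We need two preparatory results. The first builds $K_Q$ from stable structured blocks. This matters because separate stations cannot keep unsynchronized copies of an unstable controller state. It is a subspace analogue of the structured realizability theorem of Lessard, Kristalny and Rantzer [18].

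**Proposition IV.1.** *Suppose that $Q$ satisfies (4). Let $\mathcal A$ be the unital algebra generated by $A$ and $BVC$.*

*(a) There is $L\in\mathcal ABV$ such that $A-LC$ is stable.*

*(b) Put $\hat M=I-C(\lambda I-A+LC)^{-1}L$ and $\hat N=C(\lambda I-A+LC)^{-1}B$, so that $G=\hat M^{-1}\hat N$. There are stable TFMs $\hat X\in\mathcal S^*$ and $\hat Y\in\mathbb S(\mathcal Y)$ with*

$$K_Q=\hat X\hat Y^{-1},\qquad \hat M\hat Y+\hat N\hat X=I,\qquad \hat Y(\infty)=I .$$

The proof is in Appendix I. The second result provides transmitters $\mu_l$ and receivers $\rho_l$ that extract chosen coefficients $\Gamma_k$ from the plant.

**Proposition IV.2.** *Let $d,q\ge1$, $k_1,\dots,k_q\in\{1,\dots,d\}$ and $\delta>0$. Put*

$$f=(1+\delta s)^{-3d},\qquad G_0=\sum_{k=1}^d\Gamma_k(s+1)^{-k}.$$

*For each $\omega\ge1$ there are scalar operators $\mu_l,\rho_l$ $(1\le l\le q)$ of period $2\pi/\omega$ such that, as $\omega\to\infty$,*

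$$\|\mu_l\|=O(1),\qquad \|\rho_lW_{d+1}\|=O(\omega^{-1}),\qquad \|\rho_lG_0\mu_{l'}-\mathbf 1_{l=l'}f^2\Gamma_{k_l}\|=O(\omega^{-1}).\tag{5}$$

*Each operator is a finite sum of products of a sinusoidal gain and a stable strictly proper filter. The number and orders of these filters do not depend on $\delta$ or $\omega$.*

The proof is in Appendix II.

---

**Theorem IV.3.** *Let $G$ be a strictly proper continuous-time plant, and let $\mathcal S=\mathbb S(V)$ for an arbitrary subspace $V$.*

- ***Sufficiency:*** *If $Q$ satisfies (4), then for every $\varepsilon>0$ there is a finite-dimensional periodic controller $K\in\mathcal S$ that makes the closed loop exponentially stable and satisfies*
$$\big\|\big(H(G,K)-H(G,K_Q)\big)W_{d+1}\big\|<\varepsilon .\tag{6}$$
*Its order is bounded independently of $\varepsilon$. If $d=0$, one may take $K=K_Q$.*

- ***Necessity:*** *If some $K\in\mathcal S$, possibly time-varying and infinite-dimensional, is stabilizing, then (4) has a solution. For any cost $J$ and any $\varepsilon>0$, the solution can be chosen with $J(K_Q)\le J(K)+\varepsilon$. If $K$ is a TFM, then $K=K_Q$ for a solution $Q$.*

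---

*Proof.* **Necessity.** By Proposition III.4, $h_G(K)\in\mathcal S^*$. If $K$ is a TFM, Theorem II.1 finishes the proof. In general we average over time shifts, a standard device [19].

Define the operator $\mathbf Q=M^{-1}(h_G(K)-MX)\tilde M^{-1}$. By (1), formula (3) holds for $H(G,K)$ with $\mathbf Q$ in place of $Q$. By (2),

$$\mathbf Q=-\begin{bmatrix}X&Y\end{bmatrix}\big(H(G,K)-H_0\big)\begin{bmatrix}\tilde X\\ \tilde Y\end{bmatrix},$$

so $\mathbf Q$ is bounded.

Let $S_t$ be the right shift by $t$. On bounded causal operators, the map $P\mapsto S_t^*PS_t$ is multiplicative and contractive, and it fixes the time-invariant ones. Hence each $S_t^*\mathbf QS_t$ satisfies the affine constraint $MX+M(\cdot)\tilde M\in\mathcal S^*$. Its cost, computed through (3), is at most $J(K)$.

Both properties pass to the averages $\tau^{-1}\int_0^\tau S_t^*\mathbf QS_t\,dt$, and then to a weak operator limit point $\bar Q$ as $\tau\to\infty$. This limit is causal and satisfies $S_t^*\bar QS_t=\bar Q$. It therefore commutes with the shifts and is a real $H_\infty$ matrix.

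It remains to make $\bar Q$ rational. Let $\Phi$ be a real matrix with null space $\operatorname{vec}(V^*)$. The constraint reads

$$\Phi(\tilde M^T\otimes M)\operatorname{vec}(Q)=-\Phi\operatorname{vec}(MX).\tag{7}$$

The ring $\mathbb A$ is a principal ideal domain, so we may bring (7) to Smith form. Some coordinates of $Q$ are then free, and the others satisfy equations $a_iq_i=b_i$ with $a_i,b_i\in\mathbb A$ and $a_i\ne0$. An $H_\infty$ solution of such an equation is rational, and so lies in $\mathbb A$. Consequently

$$\bar Q=Q_0+\sum_iq_iQ_i,\tag{8}$$

where $Q_0$ and the $Q_i$ are stable TFMs and the $q_i$ are real $H_\infty$ functions. Every choice of $q_i\in\mathbb A$ in (8) solves (4).

The cost has the form $\|P_0+\sum_iq_iP_i\|_\infty$ with stable TFMs $P_i$. Pass to the unit disc, with variable $\xi=(s-1)/(s+1)$. The $P_i$ are uniformly continuous on the closed disc. Replacing $q_i(\xi)$ by $q_i(t\xi)$ therefore raises the cost by at most $o(1)$ as $t\uparrow1$. Each $q_i(t\xi)$ is a uniform limit of real polynomials in $\xi$, and these lie in $\mathbb A$. This proves necessity.

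**Sufficiency.** If $d=0$, then $K_Q\in\mathcal S^*=\mathcal S$. Assume $d\ge1$ and write $W=W_{d+1}$.

*Step 1: decomposition into links.* The algebra $\mathcal Y=\mathcal Y_d$ is spanned by products $R\Theta_1\cdots\Theta_h$ with $h\ge0$ and $R\in\mathcal R$, where each $\Theta_i$ has the form $\Gamma_kE$ with $k\le d$ and $E\in V$. Choose finitely many spanning products, and list all their right factors $\Theta_i\cdots\Theta_h$ by length. This gives matrices

$$\Lambda_0=I,\qquad \Lambda_l=\Gamma_{k_l}E_l\Lambda_{b(l)}\quad(1\le l\le q),$$

with $b(l)<l$, $k_l\le d$ and $E_l\in V$, such that $\mathcal Y=\sum_l\mathcal R\Lambda_l$ and $V^*=\sum_lV\Lambda_l$. Let $h_l$ be the length of $\Lambda_l$.

Take the factors from Proposition IV.1. Using fixed linear right inverses of the two summation maps, write

$$\hat Y=I+\sum_{l=0}^qZ_l\Lambda_l,\qquad \hat X=\sum_{l=0}^qF_l\Lambda_l .$$

Here $Z_l\in\mathbb S(\mathcal R)$ and $F_l\in\mathcal S$ are stable TFMs, and each $Z_l$ is strictly proper.

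*Step 2: an LTI network with ideal links.* With $f$ as in Proposition IV.2, connect the plant to

$$w_0=y-\sum_{l=0}^qZ_lw_l,\qquad u=-f\sum_{l=0}^qF_lw_l+v+\nu_1,\tag{9}$$

$$w_l=f^2\Gamma_{k_l}E_lw_{b(l)}+e_l\qquad(1\le l\le q).\tag{10}$$

For now, $\zeta=(v,e_1,\dots,e_q)$ is an external input. When $\zeta=0$, the network implements $K_\delta=\hat X_\delta\hat Y_\delta^{-1}$, where

$$\hat Y_\delta=I+\sum_lf^{2h_l}Z_l\Lambda_l,\qquad \hat X_\delta=\sum_lf^{2h_l+1}F_l\Lambda_l .$$

For every stable strictly proper $P$ and fixed $j$, we have $\|(f^j-1)P\|\to0$ as $\delta\to0$. Since $Z_l$, $\hat N$ and $W$ are strictly proper, it follows that, in norm,

$$\hat Y_\delta\to\hat Y,\qquad \hat X_\delta W\to\hat XW,\qquad \Delta_\delta:=\hat M\hat Y_\delta+\hat N\hat X_\delta\to I .$$

So $\Delta_\delta^{-1}$ is stable for small $\delta$, and

$$H(G,K_\delta)=\begin{bmatrix}0&0\\ I&0\end{bmatrix}+\begin{bmatrix}\hat Y_\delta\\-\hat X_\delta\end{bmatrix}\Delta_\delta^{-1}\begin{bmatrix}\hat N&\hat M\end{bmatrix}.$$

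Fix $\delta$ so that, in addition, $\|(H(G,K_\delta)-H(G,K_Q))W\|<\varepsilon/2$.

For general $\zeta$, equation (10) expresses $w_l$ as $f^{2h_l}\Lambda_lw_0$ plus a stable TFM applied to $\zeta$. Substitute this and (9) into the plant equation $\hat My=\hat Nu+\hat M\nu_2$. The result expresses $\Delta_\delta w_0$ as a stable TFM applied to $(\zeta,\nu)$. Thus $y$, $u$ and all $w_l$ depend on $(\zeta,\nu)$ through stable TFMs.

Moreover,

$$y-G_0v=(G-G_0)v-fG\sum_lF_lw_l+G\nu_1+\nu_2 .$$

Both $G-G_0$ and $fG$ have relative degree at least $d+1$. So the TFM from $\zeta$ to $y-G_0v$, which is stable, has relative degree at least $d+1$. Hence there are stable proper TFMs $P$ and $P'$ with

$$y=G_0v+WP\zeta+P'\nu .\tag{11}$$

*Step 3: the admissible controller.* Let $\alpha=\omega^{-1/2}$. Define $K$ by (9) together with

$$v=\alpha\sum_{l=1}^qE_l\mu_lw_{b(l)},\qquad w_l=\alpha^{-1}\rho_ly\quad(1\le l\le q).\tag{12}$$

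This controller is finite-dimensional and periodic, and its order does not depend on $\delta$ or $\omega$.

For $l\ge1$, the map $y\mapsto w_l$ is a scalar operator. The map $y\mapsto w_0$ lies in $\mathbb S(\mathcal R)$, because $(I+Z_0)^{-1}$ does. The control is obtained by applying elements of $\mathcal S$ to the $w_l$. Since $V\mathcal R\subseteq V$, we conclude that $K\in\mathcal S$.

*Step 4: small gain.* In the closed loop with this controller, *define* $e_l$ by (10). The signals then obey the network of Step 2. By (11) and (12),

$$e_l=\sum_{l'}\big(\rho_lG_0\mu_{l'}-\mathbf 1_{l=l'}f^2\Gamma_{k_l}\big)E_{l'}w_{b(l')}+\alpha^{-1}\rho_lWP\zeta+\alpha^{-1}\rho_lP'\nu .$$

In this equation and in the equation for $v$, substitute the stable expressions of the $w_l$ in terms of $(\zeta,\nu)$. Those expressions do not depend on $\omega$. Using (5) and $P'W=WP'$, we obtain

$$\zeta=D\zeta+D'\nu,\qquad \|D\|=O(\omega^{-1/2}),\qquad \|D'\|<\infty,\qquad \|D'W\|=O(\omega^{-1/2}),$$

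where $D$ and $D'$ are causal.

For large $\omega$ we have $\|D\|\le1/2$. Truncating to finite horizons gives $\|\zeta\|_2\le2\|D'\nu\|_2$, so $K$ is stabilizing. The pair $(y,u)$ equals $H(G,K_\delta)\nu$ plus a fixed stable TFM applied to $\zeta$. Hence

$$\|(H(G,K)-H(G,K_\delta))W\|=O(\omega^{-1/2}),$$

and (6) holds for large $\omega$.

*Step 5: exponential stability.* Realize every filter in (9) and (12) with a Hurwitz state matrix, and set $\nu=0$. Nonzero initial states add exponentially decaying terms to (9) and (12). They also change the plant equation to

$$\hat My=\hat Nu+Ce^{(A-LC)t}x(0).$$

Repeating Steps 2 and 4 shows that $\zeta-D\zeta\in L_2$. Hence $\zeta$, $y$, $u$ and all $w_l$ lie in $L_2$.

The filter states then lie in $L_2$. So does the plant state, because $\dot x=(A-LC)x+Bu+Ly$. Every solution of the periodic closed-loop equation is thus square integrable. All its Floquet multipliers therefore lie in the open unit disc. ∎

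### A. Controller Synthesis as an Exact Model-Matching Problem

The spaces $\mathcal Y_k$ and $V^*$, and the integer $d$, are found by linear algebra on constant matrices. Stabilizability within $\mathcal S$ is then the solvability of (7) over $\mathbb A$. This is an exact model-matching problem with stability, of the same kind as in [2]. Given a solution, equations (9) and (12) produce the controller. One first chooses $\delta$ small and then $\omega$ large.

### B. A Youla-like Parametrization of the Reproducible Controllers

**Definition IV.4.** Let $r\ge1$. A stabilizing TFM $K$ is *$r$-reproducible* if there are stabilizing controllers $K_i\in\mathcal S$ with $\|(H(G,K_i)-H(G,K))W_r\|\to0$.

**Proposition IV.5.** *Every $r$-reproducible controller lies in $\mathbb S(V_{r-1})$.*

*Proof.* Write $G=G'+W_rG''$, where $G'=\sum_{k<r}\Gamma_k(s+1)^{-k}$ and $G''$ is proper. Put $T_i=h_G(K_i)$ and $T=h_G(K)$. By (1), $T_iW_r\to TW_r$ in norm.

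By Propositions III.3 and III.4, $h_{G'}(K_i)\in\mathbb S(V_{r-1})$. Also $h_{G'}(K_i)=T_i(I-W_rG''T_i)^{-1}$, so

$$h_{G'}(K_i)W_r=T_iW_r\,(I-G''T_iW_r)^{-1}.$$

On each finite horizon $I-G''TW_r$ is invertible, because $G''TW_r$ is strictly proper. Inversion is norm continuous, so $h_{G'}(K_i)W_r\to h_{G'}(K)W_r$ on each finite horizon.

Thus the TFM $h_{G'}(K)W_r$ lies in $\mathbb S(V_{r-1})$, and so does $h_{G'}(K)$. Proposition III.4 gives $K\in\mathbb S(V_{r-1})$. ∎

**Corollary IV.6.** *Let $r>d$. The $r$-reproducible controllers are exactly the $K_Q$ for which $Q$ belongs to the affine set (4). Each of them is reproduced by finite-dimensional periodic controllers.*

*Proof.* Combine Theorem IV.3 with Proposition IV.5, noting that $V_{r-1}=V^*$. ∎

The next corollary shows that the filter in (6) cannot be dispensed with.

**Corollary IV.7.**

*(a) Suppose that (4) is solvable, $d\ge1$ and $V_{d-1}\ne V^*$. Then some solution $Q$ gives a controller $K_Q$ that is not $d$-reproducible. The last two hypotheses hold for every diagonal pattern that is not QI.*

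*(b) If $K\notin\mathcal S$, every sequence in Definition IV.4 satisfies $\|H(G,K_i)\|\to\infty$.*

*Proof.* (a) Take a stabilizing TFM in $\mathcal S^*$. If it lies in $\mathbb S(V_{d-1})$, add a small multiple of a matrix in $V^*\setminus V_{d-1}$, which preserves stability. Now apply Proposition IV.5. For a diagonal pattern we have $\mathcal R=V$, so $V_k=\mathcal Y_k$. Hence $V_{d-1}\neq V^*$ by the definition of $d$.

(b) Suppose that $\|H(G,K_i)-H(G,K)\|\le c$ along a subsequence. With $g=(1+\delta s)^{-r}$,

$$\|(H(G,K_i)-H(G,K))W_1\|\le\|(H(G,K_i)-H(G,K))gW_1\|+c\,\|(1-g)W_1\| .$$

For fixed $\delta$ the first term tends to zero, because $gW_1/W_r\in\mathbb A$. The second tends to zero with $\delta$. So $K$ is $1$-reproducible, and Proposition IV.5 gives $K\in\mathbb S(V_0)=\mathcal S$, a contradiction. ∎

Every value $d\ge1$ occurs in part (a). Take the diagonal $2\times2$ pattern and the plant whose only nonzero entry is $G_{12}=(s+1)^{-d}$.

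### C. Examples

**Example IV.8.** Let $\mathcal S$ be the diagonal pattern, and let

$$G=\begin{bmatrix}0&\frac1{s-1}&0\\[2pt] \frac{s-1}{(s+1)^2}&0&0\\[2pt] 0&\frac1{s+2}&\frac1{s-3}\end{bmatrix}.$$

The pattern is not QI, and the plant is not strongly connected.

No diagonal TFM $\operatorname{diag}(k_1,k_2,k_3)$ stabilizes $G$. To see this, put $\sigma=(1-k_1k_2(s+1)^{-2})^{-1}$. The closed-loop map contains the entries $\sigma/(s-1)$ and, up to sign, $(1-\sigma)(s+1)^2/(s-1)$. Stability of the first requires $\sigma(1)=0$, while stability of the second requires $\sigma(1)=1$.

Here $d=1$, and $V^*$ is the pattern

$$\begin{bmatrix}1&1&0\\1&1&0\\1&1&1\end{bmatrix}.$$

Condition (4) is solvable. Indeed, one may stabilize the leading $2\times2$ block and the last diagonal entry separately, since the coupling between them is stable and one-directional. Hence a diagonal periodic controller stabilizes $G$. The $2$-reproducible controllers are exactly the stabilizing TFMs with the displayed pattern, and no controller is $1$-reproducible.

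**Example IV.9.** Let $G=\operatorname{diag}(g_1,\dots,g_m)$ with pairwise distinct $g_i$, and let $V=\mathbb RI$, so that all loops must use one scalar controller. The diagonal matrices $\Gamma_k$ separate the indices, so $V^*$ contains all diagonal matrices. A single periodic controller therefore reproduces, on each $g_i$, any LTI stabilizing controller designed for $g_i$ alone. Results of the type in [14], [15] and of the type in [16], [17] thus arise from the same theorem.

### D. Norm-Optimal Control Design

**Corollary IV.10.** *Let $J$ be a cost in which every nonzero entry of $J_2$ has relative degree greater than $d$. Then*

$$\inf_{\substack{K\in\mathcal S\\ K\text{ stabilizing}}}J(K)\;=\;\inf_{\substack{Q\in\mathbb A^{p\times m}\\ MX+MQ\tilde M\in\mathcal S^*}}\left\|J_0+J_1H_0J_2-J_1\begin{bmatrix}N\\ M\end{bmatrix}Q\begin{bmatrix}\tilde N&\tilde M\end{bmatrix}J_2\right\|_\infty .\tag{13}$$

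*The left side is unchanged if $K$ is required to be finite-dimensional and periodic, with an exponentially stable closed loop.*

*Proof.* The necessity part of Theorem IV.3 gives "$\ge$". For "$\le$", write $J_2=W_{d+1}J_2'$ with $J_2'$ stable and proper, and use (6) and (3). ∎

The right side of (13) is a convex program. The degree condition is sharp in the cases covered by Corollary IV.7(a). Take the controller $K_Q$ found there, and set $J_1=I$, $J_2=W_dI$ and $J_0=-H(G,K_Q)W_d$. The right side of (13) is then zero, and the left side is positive.

## V. Discrete-Time Plants

The construction above uses arbitrarily high frequencies, which discrete time does not offer. The stabilizability test remains valid nonetheless.

**Theorem V.1.** *Let $G$ be a strictly proper discrete-time plant of order $n\ge1$, and let $V$ be any subspace. A stabilizing controller in $\mathcal S$ exists if and only if (4) is solvable. In that case a finite-dimensional controller in $\mathcal S$, of period at most $n^2+n-1$, makes the closed loop exponentially stable.*

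*Proof.* **Necessity.** The proof in Theorem IV.3 applies, with sums in place of integrals and $\xi=1/z$.

**Sufficiency.** Take $\mathcal A$ and $L$ from Proposition IV.1, and put $\mathcal V=BVC$. Within one period, use

$$u_t=-\sum_{\tau=0}^tK_{t,\tau}y_\tau,\qquad K_{t,\tau}\in V .$$

Without disturbances we have $x_t=\Pi_tx_0$, where $\Pi_0=I$ and $\Pi_{t+1}=A\Pi_t-\Psi_t$. By choosing the gains, we can make $\Psi_t$ any element of $\mathcal V\mathcal H_t$, where

$$\mathcal H_t=\operatorname{span}\{\Pi_0,\dots,\Pi_t\}\subseteq\mathcal A .$$

We first enlarge $\mathcal H_t$, as in Hautus's proof of Heymann's lemma [20]. Suppose that every choice of $\Psi_t$ gives $\Pi_{t+1}\in\mathcal H_t$. Then $A\Pi_t\in\mathcal H_t$ and $\mathcal V\mathcal H_t\subseteq\mathcal H_t$. For $\tau<t$ we also have $A\Pi_\tau=\Pi_{\tau+1}+\Psi_\tau\in\mathcal H_t$. So $\mathcal H_t$ is a left ideal of $\mathcal A$ containing $I$, and therefore equals $\mathcal A$. It follows that we can arrange $\mathcal H_{t_0}=\mathcal A$ at time $t_0=\dim\mathcal A-1$.

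By the Cayley–Hamilton theorem, the two-sided ideal generated by $\mathcal V$ is

$$\mathcal I=\sum_{j<n}A^j\mathcal V\mathcal A,$$

and $\Pi_{t_0}\in A^{t_0}+\mathcal I$. During the next $n$ steps, each $\Psi_t$ can be any element of $\mathcal V\mathcal A$. At time $t_1=t_0+n$, the matrix $\Pi_{t_1}$ can therefore be made any element of $A^{t_1}+\mathcal I$. Since $LC\in\mathcal I$, we may choose $\Pi_{t_1}=(A-LC)^{t_1}$.

Repeat these gains with period $t_1\le n^2+n-1$, clearing the stored measurements at the end of each period. The nonzero Floquet multipliers are eigenvalues of $(A-LC)^{t_1}$, so the closed loop is exponentially stable. ∎

## VI. Conclusions

Once periodic controllers are allowed, the model-matching test of [2], applied to the closure, decides stabilizability under every constant subspace constraint. In continuous time, and for disturbances with $d+1$ derivatives, the same affine set describes all reproducible LTI closed loops and yields the optimal $H_\infty$ cost. For rougher disturbances, Proposition IV.5 gives only a necessary condition for reproducibility, and we have not determined the optimal cost.

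## Appendix I: Proof of Proposition IV.1

(a) Put $T=MX_Q\in\mathcal S^*$ and $R_A=(\lambda I-A)^{-1}$. Connect minimal realizations of $G$ and $K_Q$. The closed-loop state matrix is stable, and the plant block of its resolvent is

$$\Xi=R_A-R_ABTCR_A .$$

Hence $\Xi$ is stable. By the description of $V^*$ in terms of words, $BV^*C\subseteq\mathcal A\,BVC$.

The quotient of $\mathcal A$ by its radical is a product of full matrix algebras over the reals, the complex numbers or the quaternions. It can therefore be represented faithfully as a unital algebra $\bar{\mathcal A}$ of real matrices that is closed under transposition. Let $\pi:\mathcal A\to\bar{\mathcal A}$ be the quotient map. Its kernel is nilpotent, so $\pi$ preserves spectra.

Put $\bar A=\pi(A)$. For a basis $E_1,E_2,\dots$ of $V$, let $\bar C$ be the matrix obtained by stacking the $\pi(BE_aC)$.

Suppose that $\bar A\eta=\lambda_0\eta$ and $\bar C\eta=0$ for some complex vector $\eta\ne0$. Then $\pi(BTC)\eta=0$, so $\pi(\Xi)\eta=\eta/(\lambda-\lambda_0)$. Since $\Xi$ is stable, $\lambda_0$ lies in the stability region. Thus $(\bar C,\bar A)$ is detectable.

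Put $\Upsilon=\bar C^T\bar C\in\bar{\mathcal A}$. Starting from $\Sigma=0$, consider the Riccati equation for the relevant time domain:

$$\dot\Sigma=\bar A\Sigma+\Sigma\bar A^T+I-\Sigma\Upsilon\Sigma,\qquad\text{or}\qquad \Sigma_{t+1}=I+\bar A\Sigma_t(I+\Upsilon\Sigma_t)^{-1}\bar A^T .$$

We use the standard convergence theorem for the Kalman filter with a detectable pair and identity noise covariances [22]. It states that the solution converges to a matrix $\Sigma_\infty$ for which

$$\bar A-\Sigma_\infty\Upsilon,\qquad\text{respectively}\qquad \bar A-\bar A\Sigma_\infty(I+\Upsilon\Sigma_\infty)^{-1}\Upsilon,$$

is stable.

Both Riccati equations preserve $\bar{\mathcal A}$, so $\Sigma_\infty\in\bar{\mathcal A}$. In either case the stable matrix has the form $\bar A-\sum_a\pi(L_a)\pi(BE_aC)$ with $L_a\in\mathcal A$. Set $L=\sum_aL_aBE_a$. Then $\pi(A-LC)$ is stable, and hence so is $A-LC$.

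(b) The coefficients $C(A-LC)^jL$ lie in $C\mathcal ABV\subseteq\mathcal Y$. Hence $\hat M$ and $\hat M^{-1}$ lie in $\mathbb S(\mathcal Y)$.

The pair $(\hat M,\hat N)$ is a left coprime factorization of $G$. It therefore equals $(U\tilde M,U\tilde N)$ for a TFM $U$ that is stable and has a stable inverse [21, Ch. 4]. Put $\hat X=\tilde X_QU^{-1}$ and $\hat Y=\tilde Y_QU^{-1}$. These are stable, $K_Q=\hat X\hat Y^{-1}$, and $\hat M\hat Y+\hat N\hat X=I$.

By Theorem II.1,

$$\hat X=T\hat M^{-1},\qquad \hat Y=(I-GT)\hat M^{-1}.$$

Since $V^*\mathcal Y\subseteq V^*$ and $\Gamma_jV^*\subseteq\mathcal Y$, we get $\hat X\in\mathcal S^*$ and $\hat Y\in\mathbb S(\mathcal Y)$. Finally, $\hat Y(\infty)=I$. ∎

## Appendix II: Proof of Proposition IV.2

Write $W=W_{d+1}$. Constants $c$ may depend on $\delta$ but not on $\omega$. We temporarily allow complex signals, and use the operator identity $P(s)e^{i\Omega t}=e^{i\Omega t}P(s+i\Omega)$.

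For real $\theta$, at least one of $|\theta|$ and $|\theta+\Omega|$ is at least $|\Omega|/2$. Hence, if $a$ and $b$ are stable filters with $|a|,|b|\le|W|$ on the imaginary axis, then

$$\|a\,e^{i\Omega t}\,b\|\le(2/|\Omega|)^{d+1}\qquad(\Omega\ne0).\tag{14}$$

Give link $l$ the frequencies $\Omega_{lj}=((l-1)d+j)\omega$ for $1\le j\le d$. Put $x_{lj}=s+1+i\Omega_{lj}$, and define

$$c_{lj}(s)=x_{lj}^{\,d}\cdot\Big(\text{coefficient of }\xi^{\,d-k_l}\text{ in }\prod_{j'\ne j}\frac{\xi-x_{lj'}}{x_{lj}-x_{lj'}}\Big).$$

Lagrange interpolation of the polynomial $\xi^{d-k}$ at the nodes $x_{lj}$ gives

$$\sum_{j=1}^dc_{lj}(s)\,x_{lj}^{-k}=\mathbf 1_{k=k_l}\qquad(1\le k\le d).$$

Therefore

$$\sum_{j=1}^dc_{lj}(s)\,G_0(s+i\Omega_{lj})=\Gamma_{k_l}.\tag{15}$$

The differences $x_{lj}-x_{lj'}$ are constants of modulus at least $\omega$, and $|x_{lj}|\le c\,\omega|s+1|$ on the imaginary axis. So $c_{lj}$ is a polynomial of degree at most $2d-1$, and on that axis

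$$|c_{lj}|\le c\,\omega^{k_l}|s+1|^{d+k_l-1}\le c\,\omega^d|s+1|^{2d-1}.$$

The filters $g_{lj}=fc_{lj}$ are consequently stable and strictly proper. On the imaginary axis, $|g_{lj}|\le c\,\omega^d|W|$ and $|f|\le c|W|$.

Let $\bar g_{lj}$ denote $g_{lj}$ with conjugated coefficients, and set

$$\mu_l=\sum_j\big(e^{i\Omega_{lj}t}+e^{-i\Omega_{lj}t}\big)f,\qquad \rho_l=\frac12\sum_j\big(g_{lj}\,e^{-i\Omega_{lj}t}+\bar g_{lj}\,e^{i\Omega_{lj}t}\big).$$

These operators are real and have the stated form. Clearly $\|\mu_l\|\le2d$. By (14), $\|\rho_lW\|\le c\,\omega^d\omega^{-(d+1)}=c\,\omega^{-1}$.

Finally, $\rho_lG_0\mu_{l'}$ is a finite sum of terms

$$\tfrac12\,g\,e^{i\Omega t}\,G_0(s\pm i\Omega_{l'j'})\,f,$$

where $g$ is some $g_{lj}$ or $\bar g_{lj}$, and $\Omega$ is an integer multiple of $\omega$. The shifted copies of $G_0$ all have the same norm. So (14) bounds each term with $\Omega\ne0$ by $c\,\omega^{-1}$. Terms with $\Omega=0$ occur only for $l=l'$ and $j=j'$. By (15) and its conjugate, they add up to $f^2\Gamma_{k_l}$. This proves (5). ∎
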